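# Elliptic credible sets and matching priors for growing parameter dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask for which dimensions $p$ the ellipsoid formed from the posterior mean and the posterior covariance is a confidence set at every parameter value, and how the answer depends on the prior. For canonical exponential families we construct data-independent priors $\pi_1,\pi_2,\dots$, given by universal expressions in the cumulants. For an i.i.d. sample of size $n$, the prior $\pi_J$ gives asymptotically exact coverage when "$p^{2J+3}/n^{2J+2}$ is small". This condition is sharp for every $J$, and the sequence reaches every dimension $p\le n^{1-\eta}$. The prior $\pi_1$ is flat, and $\pi_2=e^{-S/2}$, where $S$ is Abreu's scalar curvature of the family. The results for the flat prior also apply to logistic regression with random design.

*AMS Subject Classification:* Primary 62F15. Secondary 62F25.

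## 1 Introduction

The Bernstein–von Mises (BvM) Theorem is the usual reason for reading a credible set as a confidence set. It also suggests which set to report, because the mean and covariance of a nearly normal posterior define an ellipsoid. Spokoiny (2013) examined this ellipsoid in growing dimension and justified it for an i.i.d. sample when $p^4/n$ is small. Replacing the posterior covariance by the plug-in inverse Fisher information relaxed the requirement to "$p^3/n$ small". In that analysis all regular priors lead to the same conclusions.

Katsevich (2023) later proved the BvM Theorem under "$p^2/n$ small", which is in general the limit for normal approximation at the mode in total variation. Spokoiny and Panov (2019) treat credible sets in terms of an effective dimension. Likelihood ratio sets are valid for $p=o(n^{2/3})$ (Portnoy, 1988), and this is sharp in logistic regression (Chardon et al., 2026; Naumov et al., 2026). A Bartlett correction reaches $n^{4/5}$ for a normal mean (He et al., 2021). Following Shun and McCullagh (1995), Katsevich and Katsevich (2026) expand Laplace integrals to all orders for $p\le n^{1-\eta}$ under operator norm bounds. These expansions describe the posterior for given data.

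This paper studies the frequentist coverage of the moment ellipsoid far beyond the BvM range. *Up to which dimension does it cover a fixed true parameter with the nominal probability, and can a choice of prior move this limit?* To our knowledge the question has not been considered. Priors that match posterior and frequentist probabilities are classical for fixed $p$; see Welch and Peers (1963), Ghosh and Mukerjee (1995), Rao and Mukerjee (1995), and Datta and Mukerjee (2004). That theory mostly concerns the terms up to order $1/n$. Approaching $p=n$ requires matching at every order, with control of the dimension in each term.

The model is a minimal canonical exponential family with log-likelihood
$$L(\theta)=Z^\top\theta-A(\theta),\qquad \theta\in\Theta\subseteq\mathbb R^p .$$
Here $\Theta$ is an open convex subset of the natural parameter space, and the data $Y$ follow the model with parameter $\theta^*$. Put
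$$D^2(\theta)=\nabla^2A(\theta),\qquad D_0=D(\theta^*),\qquad \xi=D_0^{-1}\nabla L(\theta^*).$$
For a prior density $\pi$ on $\Theta$, let $\bar\vartheta$ and $\mathfrak S^2$ be the mean and covariance of a posterior draw $\vartheta$. With $z_\alpha$ the upper $\alpha$-quantile of $\chi^2_p$, define
$$\mathcal E_\alpha=\{\theta:\|\mathfrak S^{-1}(\theta-\bar\vartheta)\|^2\le z_\alpha\},\qquad Q=\|\mathfrak S^{-1}(\theta^*-\bar\vartheta)\|^2 .$$
We set $Q=\infty$ if the posterior moments do not exist. In the i.i.d. case the answer is as follows.

| Set | Critical dimension for coverage |
|---|---|
| Plug-in ellipsoid, flat prior | $n^{2/3}$ |
| $\mathcal E_\alpha$, Jeffreys prior | $n^{2/3}$ |
| $\mathcal E_\alpha$, flat prior $\pi_1$ | $n^{4/5}$ |
| $\mathcal E_\alpha$, prior $\pi_2=e^{-S/2}$ | $n^{6/7}$ |
| $\mathcal E_\alpha$, prior $\pi_J$ | $n^{(2J+2)/(2J+3)}$ |

So the posterior covariance is better than its plug-in substitute, and the prior determines the critical dimension. Neither a recentering nor an inflation of the set is needed.

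The reason is an identity which expresses $\mathbb EQ-p$ through the gradient of the prior predictive log-density of the posterior mean. The priors $\pi_J$ make this density flat, one order at a time.

Section 2 contains the conditions, the results and the examples. Section 3 gives the proofs, apart from the treatment of random design in the Appendix.

## 2 Main results

Write $A^{ij}$ for the entries of $D^{-2}(\theta)$ and define
$$\Delta f=\sum_{i,j}\partial_i(A^{ij}\partial_jf),\qquad S=-\sum_{i,j}\partial_i\partial_jA^{ij}.$$
Up to normalization, these are the Laplacian and the scalar curvature of the toric Kähler metric with symplectic potential $A$ (Abreu, 1998). See Molitor (2021) for links between such metrics and exponential families. We use only the two formulas.

Take a connected graph, with loops and multiple edges allowed, whose vertices have degree at least three. Place $\nabla^kA(\theta)$ at each vertex of degree $k$ and contract along every edge with $D^{-2}(\theta)$. This gives a function of $\theta$. The *rank* of a connected graph is the number of edges minus the number of vertices plus one.

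For $\ell\ge2$, let $\mathcal G_\ell$ be the span of the functions of rank $\ell$, with coefficients independent of $p$ and of the model. Let $\mathcal G_1$ be the span of $\log\det D^2(\theta)$. We consider priors
$$\pi=e^{\lambda},\qquad \lambda=\lambda_1+\dots+\lambda_J,\qquad \lambda_\ell\in\mathcal G_\ell .\tag{2.1}$$
They include the flat prior and the Jeffreys prior.

### 2.1 Conditions

Let $\Psi(u)=\log\mathbb E e^{u^\top\xi}$ and $T_k=\nabla^k\Psi(0)$. Square brackets denote contraction, and an argument $I$ contracts two indices with each other. For example,
$$S(\theta^*)=T_4[I,I]-\|T_3[I]\|^2-\|T_3\|_F^2 ,$$
and $S\in\mathcal G_2$.

**(S)** *There is a norm $\|\cdot\|_*\le\|\cdot\|$ such that each $u$ with $\|u\|_*\le1$ satisfies $\theta^*+D_0^{-1}u\in\Theta$ and*
$$|\nabla^k\Psi(u)[a_1,\dots,a_k]|\le C_k\|a_1\|\,\|a_2\|\prod_{j\ge3}\|a_j\|_*,\qquad k\ge3 .$$

Let $\gamma_1,\gamma_2,\dots$ be independent standard normal vectors, independent of $\xi$. Each of $\xi,\gamma_1,\gamma_2,\dots$ is called a *tree* of size one. If $t_1,\dots,t_k$ are trees and $k\ge2$, the vector $T_{k+1}[t_1,\dots,t_k]$ is a tree whose size is the sum of their sizes.

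**(T)** *There are $\delta\le1$ and $\nu>0$ such that $p\le\delta^{-\nu}$ and every tree $t$ of size $j$ satisfies $\mathbb E\|t\|_*^k\le C_{j,k}\delta^{jk}$ for all integers $k\ge1$.*

**(Π)** *The prior has the form (2.1), and $\nabla^2\lambda(\theta)\le\frac12D^2(\theta)$ on $\Theta$.*

**Remark 2.1.** Condition (S) is a self-concordance property in the spirit of Bach (2010). In (T) one should think of $\delta=\sqrt{p/n}$. The flat prior satisfies (Π) trivially. Below, $C$ depends only on the constants in the conditions, the coefficients of the prior, and the orders of expansions and moments.

### 2.2 Expansion of the quadratic form

The first result says that $Q$ differs from $\|\xi\|^2$ essentially by a deterministic shift.

**Theorem 2.1.** *Assume (S), (T) and (Π). There are functions $q_\ell\in\mathcal G_\ell$, $\ell\ge2$, determined by the prior, with $|q_\ell(\theta^*)|\le Cp\delta^{2\ell-2}$ and the following property. For each $M\ge1$ and $x\ge1$, with probability at least $1-x^{-2}-C\delta$,*
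$$\Big|Q-\|\xi\|^2-\sum_{\ell=2}^Mq_\ell(\theta^*)\Big|\le C\big(x\sqrt p\,\delta+p\delta^{2M}\big).\tag{2.2}$$
*On the same event $\|D_0\mathfrak S^2D_0-I\|_{\rm op}\le C\delta^{1/2}$, and the posterior law of $\|\mathfrak S^{-1}(\vartheta-\bar\vartheta)\|^2$ is within Wasserstein-1 distance $Cx\sqrt p\,\delta$ of $\chi^2_p$.*

The last sentence shows that, as $\delta\to0$, the set $\mathcal E_\alpha$ has the efficient shape and posterior mass $1-\alpha+o_P(1)$ under all these priors. Its coverage is decided by the shift, measured on the scale $\sqrt p$.

### 2.3 Matching priors

The next result removes the terms of the shift one after another.

**Theorem 2.2.** *For every prior (2.1),*
$$q_2=\Delta\lambda_1+\|D^{-1}\nabla\lambda_1\|^2 .$$
*There is a sequence $\lambda^\circ_\ell\in\mathcal G_\ell$, the same for all models and dimensions, which starts with $\lambda_1^\circ=0$ and $\lambda_2^\circ=-S/2$, such that the prior $\pi_J=\exp(\lambda^\circ_1+\dots+\lambda^\circ_J)$ has*
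$$q_2=\dots=q_{J+1}=0,\qquad q_{J+2}=-\Delta\lambda^\circ_{J+1}.$$
*In particular, the flat prior has $q_2=0$ and $q_3=\frac12\Delta S$.*

The recursion for $\lambda_\ell^\circ$ is given after (3.6).

**Corollary 2.3.** *Let the conditions of Theorem 2.1 hold for $\pi_J$, and let $p\to\infty$ and $\sqrt p\,\delta^{2J+4}\to0$. With $\Phi$ the standard normal distribution function,*
$$\mathbb P(\theta^*\in\mathcal E_\alpha)=\Phi\Big(\Phi^{-1}(1-\alpha)+\frac{\Delta\lambda^\circ_{J+1}(\theta^*)}{\sqrt{2p}}\Big)+o(1).\tag{2.3}$$
*In particular, the coverage tends to $1-\alpha$ if $\sqrt p\,\delta^{2J+2}\to0$.*

**Remark 2.2.** For fixed $p$, the formula for $q_2$ is a calculation of the kind familiar from the matching literature cited above. The contribution here is the solution at all orders and its validity in growing dimension. Flattening a density whose first correction is half the scalar curvature is analogous to the construction of balanced metrics by Donaldson (2001).

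### 2.4 Critical dimension. Examples

#### 2.4.1 I.i.d. case

Consider $n$ i.i.d. observations. Let $\mathbb F(\theta)$ and $\xi_1(\theta)$ be the Fisher information and the standardized score of one observation.

**(E)** *For some $b$, all $\theta\in\Theta$ and all unit vectors $a$, it holds that $\mathbb E_\theta\exp\{|a^\top\xi_1(\theta)|/b\}\le2$. Also, $\Theta$ contains every $\theta$ with $\|\mathbb F^{1/2}(\theta^*)(\theta-\theta^*)\|\le1/b$.*

For Gaussian graphical models, and for families with a log-concave sufficient statistic, (E) holds with an absolute constant $b$ at every point of the natural parameter space. This follows from Gaussian hypercontractivity and Borell's lemma, respectively.

**Theorem 2.4.** *Let $p\to\infty$ and $p\le n^{1-\eta}$ for some $\eta>0$.*

*(a) Under (E), conditions (S), (T) and (Π) hold with $\delta=\sqrt{p/n}$ for every fixed prior (2.1) and all large $n$. Under $\pi_J$,*
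$$\mathbb P(\theta^*\in\mathcal E_\alpha)\to1-\alpha\qquad\text{if}\qquad p^{2J+3}/n^{2J+2}\to0,$$
*uniformly over all families and all $\theta^*$ satisfying (E) with a given $b$. In particular, any $J$ with $2J+3>1/\eta$ suffices.*

*(b) For each $J$ there are families satisfying (E), and a constant $\beta_J\ne0$, such that under $\pi_J$*
$$\mathbb P(\theta^*\in\mathcal E_\alpha)\to\Phi\big(\Phi^{-1}(1-\alpha)-\beta_Jt/\sqrt2\big)\qquad\text{if}\qquad p^{2J+3}/n^{2J+2}\to t^2\in(0,\infty].$$

#### 2.4.2 Logistic regression

Let $A(\theta)=\sum_{i\le n}\psi(x_i^\top\theta)$ with $\psi(z)=\log(1+e^z)$ and $\Theta=\mathbb R^p$. The $x_i$ are i.i.d., with $\mathbb Ex_ix_i^\top=I$ and $\mathbb E\exp\{(a^\top x_i)^2/b^2\}\le2$ for all unit $a$. Suppose $\|\theta^*\|\le b$. Coverage is understood conditionally on the design.

**Theorem 2.5.** *Let $p\le n^{1-\eta}$ and $0<\epsilon_0<\eta/4$. With design probability at least $1-Cn^{-\epsilon_0/2}$, conditions (S) and (T) hold with $\delta=n^{\epsilon_0}\sqrt{p/n}$. Hence, for the flat prior and $p\to\infty$, the coverage of $\mathcal E_\alpha$ tends to $1-\alpha$ if $p\le n^{4/5-\eta}$. Formula (2.3) with $J=1$ holds if $p\le n^{6/7-\eta}$.*

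#### 2.4.3 Comparison with other sets

Let $\tilde\theta$ be the maximum likelihood estimator.

**Proposition 2.6.** *Assume (S) and (T), and use the flat prior. Then (2.2) with $M=2$ also holds for*
$$2L(\tilde\theta)-2L(\theta^*)\qquad\text{and}\qquad\|D(\bar\vartheta)(\bar\vartheta-\theta^*)\|^2,$$
*each with its own $q_2\in\mathcal G_2$. If $T_3=0$, the two values $q_2(\theta^*)$ are $-\frac14T_4[I,I]$ and $-\frac12T_4[I,I]$.*

When $T_3=0$, Theorem 2.2 gives $q_2(\theta^*)=\frac12T_4[I,I]$ for the Jeffreys prior. The families in Theorem 2.4(b) have $T_3=0$ and $T_4[I,I]\asymp p^2/n$. This gives the first two rows of the table.

In logistic regression at $\theta^*=0$ we have $T_3=0$ and $T_4[I,I]=-2\sum_ih_i^2\le-2p^2/n$, where the $h_i$ are the leverages. So for $n^{2/3+\eta}\le p\le n^{4/5-\eta}$, the likelihood ratio set and the plug-in ellipsoid have coverage tending to zero, while $\mathcal E_\alpha$ is asymptotically exact.

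**Remark 2.3.** The results need a correctly specified model in its canonical parametrization. We verify (Π) for $J\ge2$ only in the i.i.d. case, and we do not treat the range $n^{1-o(1)}\le p=o(n)$. Inverting the score test also gives a valid confidence set, but in general that set is not an ellipsoid.

## 3 Some auxiliary results and proofs

We work in the variable $u=D_0(\theta-\theta^*)$, and we may assume that $\delta$ is small. A quantity depending on a truncation level $K$ is called *negligible* if, for each $N$ and all sufficiently large $K$, it is at most $C\delta^N$ outside an event of probability $C\delta^N$. Since $p\le\delta^{-\nu}$, fixed powers of $p$ do not affect this property.

### 3.1 Bounds for diagrams

Let $g(t)$, $t\in\mathbb R$, be the stationary solution of $dg=-g\,dt+\sqrt2\,dB_t$ in $\mathbb R^p$, where the Brownian motion $B$ is independent of $\xi$.

A *diagram* is a connected graph in which each vertex of degree $k\ge3$ carries $T_k$. Every other vertex has degree one. It is either a *leaf*, carrying $\xi$ or some $g(t)$, or one of at most two *free ends*. Contraction along the edges gives a scalar, a vector or a matrix.

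The *order* of a diagram is the sum of $k-2$ over its tensors $T_k$. A diagram of rank $\ell$ with $j$ vertices of degree one has order $2\ell+j-2$. A *form* of order $r$ is a mixture of diagrams of order $r$ under a deterministic signed measure of total variation at most $C$.

**Lemma 3.1.** *Let $G$ be a form of order $r$, and let $k\ge1$.*

1. *If $G$ is a vector, then $\mathbb E\|G\|_*^k\le C\delta^{k(r+1)}$ and $\mathbb E\|G\|^k\le C(\sqrt p\,\delta^r)^k$.*
2. *If $G$ is a scalar, its $k$th cumulant is a bounded linear combination of leafless diagrams of order at least $kr$. A leafless scalar diagram of order $r'$ is at most $Cp\delta^{r'}$ in absolute value.*
3. *If $G$ is a matrix, then $\mathbb E\|G\|_{\rm op}^{2k}\le Cp\delta^{2kr}$.*

*Proof.* (1) By Minkowski's inequality it suffices to treat one diagram, say of rank $\ell$. Cut $\ell$ edges so that no cycle remains, and put a new standard normal vector on both ends of each cut edge. Averaging over these vectors restores $G$. The finitely many $g(t)$ at the leaves can be written as bounded linear combinations of independent standard normal vectors. So $G$ is a conditional expectation of a bounded combination of trees of size $r+1$, and (T) gives the first bound.

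By (S), $\Psi$ is bounded on the unit ball. Hence the coordinates of $\xi$ have bounded moments and $\mathbb E\|\xi\|^k\le Cp^{k/2}$. Condition (S) also gives
$$\|T_{j+1}[t_1,\dots,t_j]\|\le C\|t_1\|\prod_{i\ge2}\|t_i\|_* .$$
Induction and Hölder's inequality yield the second bound.

(2) We use the formula of Leonov and Shiryaev (1959). A joint cumulant of products is the sum, over those partitions of the factors which link all the products together, of the product of the cumulants of the blocks. A block of $j\ge3$ copies of $\xi$ contributes a new vertex $T_j$. A pair of $\xi$'s, or a pair of $g$'s, contributes an edge with weight at most one. All other blocks vanish. This proves the first claim.

Cutting one edge of a cycle writes a leafless diagram as $\mathbb E\,\gamma^\top G'$, where $\gamma$ is standard normal and $G'$ is a vector diagram of the same order with leaf $\gamma$. Now apply (1). A circle without vertices has order zero and value $p$.

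(3) Apply (2) to the scalar form $\operatorname{tr}(GG^\top)^k$, which has order $2kr$. ∎

### 3.2 Polynomial approximation of the posterior

The posterior density of $u$ is proportional to $\exp\{\xi^\top u-W(u)\}$, where $W=\Psi-\lambda$ on $D_0(\Theta-\theta^*)$ and $W=\infty$ elsewhere. By (Π), $W$ is convex. By (S), there is $c\in(0,1/2)$ such that $\frac12I\le\nabla^2\Psi\le2I$ on the ball $\{\|u\|_*\le2c\}$. Thus $\nabla^2W\ge I/4$ on this ball. Monotonicity of the gradient along a ray gives
$$\frac{(u-v)^\top\{\nabla W(u)-\nabla W(v)\}}{\|u-v\|}\ge\frac14\min\{\|u-v\|,c\}\qquad\text{if }\|v\|_*\le c .\tag{3.1}$$

We introduce a bookkeeping variable $\epsilon$. Replace $\Psi$ by $\Psi^\epsilon(u)=\epsilon^{-2}\Psi(\epsilon u)$. This multiplies a diagram of order $r$ by $\epsilon^r$. Up to constants, it turns $\lambda_\ell$ into $\lambda_\ell^\epsilon(u)=\epsilon^{2\ell-2}\lambda_\ell(\epsilon u)$. Write the Taylor series of $\Psi^\epsilon-\sum_\ell\lambda_\ell^\epsilon-\|u\|^2/2$, without its constant term, as
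$$V^\epsilon(u)=\sum_{r\ge1}\epsilon^rV_r(u).$$
Differentiating a graph attaches a leaf either to a vertex or to a new vertex of degree three on an edge. So each $V_r$ is a combination of diagrams of order $r$ with leaves $u$.

We use the perturbation series for the Langevin equation, an idea due to Parisi and Wu (1981). Put $U_0(t)=\xi+g(t)$. For $r\ge1$, let $P_r(t)$ be the coefficient of $\epsilon^r$ in $\nabla V^\epsilon(\sum_k\epsilon^kU_k(t))$, and set
$$U_r(t)=-\int_{-\infty}^te^{t'-t}P_r(t')\,dt' .$$
The coefficient $P_r$ involves only $U_0,\dots,U_{r-1}$. By induction, $P_r(t)$ and $U_r(t)$ are vector forms of order $r$, stationary in $t$ given $\xi$. Let $U=\sum_{r\le K}U_r$. Let $U^\circ$ be the time-independent vector obtained from $U$ by putting $g\equiv0$.

**Proposition 3.2.** *The Wasserstein-2 distance between the posterior law of $u$ and the conditional law of $U(0)$ given $\xi$ is negligible. So is the distance between the posterior mode and $U^\circ$.*

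*Proof.* **The residual.** While $\|U\|_*\le c$, we have
$$dU=\{\xi-\nabla W(U)+R\}\,dt+\sqrt2\,dB_t,\qquad R=\nabla W(U)-U-\sum_{r=1}^KP_r .$$
For $\|u\|_*\le c$,
$$|\nabla^k\lambda_\ell(u)[a_1,\dots,a_k]|\le Cp^\ell\prod_j\|a_j\|_* .$$
Indeed, in each graph of this derivative every tensor keeps at least two indices that are not attached to leaves. By (S), its operator norm in the remaining indices is at most $C$ times the product of the $\|a_j\|_*$ attached to it. Cut $\ell$ edges and sum over basis vectors on them. Each of the $p^\ell$ terms is a graph without cycles, and is bounded by the product of the operator norms.

Taylor's formula therefore gives, for $K\ge2J$,
$$\Big\|\nabla W(u)-u-\sum_{r\le K}\nabla V_r(u)\Big\|\le Cp^J(1+\|u\|)\,\|u\|_*^{K-2J}.$$
Also, $\sum_{r\le K}\{\nabla V_r(U)-P_r\}$ is a finite sum of forms of order greater than $K$. By Lemma 3.1,
$$\mathbb E\big[\|R(t)\|\,\mathbf 1\{\|U(t)\|_*\le c\}\big]\le Cp^{J+1}\delta^{K-2J}.\tag{3.2}$$
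The same bound holds with $g\equiv0$, where the residual is $R^\circ=\nabla W(U^\circ)-\xi$.

**A rough moment bound.** Let $\Omega$ be the event that $\|U^\circ\|_*\le c$ and $\|R^\circ\|\le c/8$. Its complement has probability $O(\delta^N)$ for large $K$. On $\Omega$, (3.1) places the mode within $4\|R^\circ\|$ of $U^\circ$.

By (3.1) again, $W(u)-\xi^\top u$ has slope at least $c/8$ along every ray from $U^\circ$, beyond distance $c$. In polar coordinates about $U^\circ$, the log-density of the radius thus has slope at most $-c/16$ beyond $16p/c$. So the posterior is proper on $\Omega$, and $\mathbb E[\|u\|^k\mathbf 1_\Omega]\le Cp^k$.

**The coupling.** We may assume that $\nabla W$ is globally Lipschitz. Otherwise apply the argument to the Moreau envelopes of $W$ and pass to the limit. The argument uses only convexity and the values of the gradient on $\{\|u\|_*\le2c\}$, where the gradients of the envelopes converge uniformly.

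On $\Omega$, start the diffusion $du=\{\xi-\nabla W(u)\}\,dt+\sqrt2\,dB_t$ from the posterior, independently of $B$ given $\xi$. This process is stationary. By (3.1), as long as $\|U\|_*\le c$, the distance $y(t)=\|u(t)-U(t)\|$ satisfies
$$y'\le-\tfrac14\min\{y,c\}+\|R\| .$$
Put $\tau=p\delta^{-3N}$. Suppose that $y(0)\le\tau\delta^N/4$ and that $\|U\|_*\le c$ on $[0,\tau]$. Then
$$y(\tau)\le\delta^N+\int_0^\tau\|R\|\,dt .$$
To see this, integrate from the last time at which $y\le\delta^N$, or from $0$ if there is no such time.

The condition on $y(0)$ fails with probability $O(\delta^N)$, by the moment bound. Next, $\mathbb E\sup_{[0,1]}\|U\|_*^k\le C\delta^k$. For $g$ this follows from Doob's inequality for the martingale $e^tg(t)$. For $r\ge1$ it follows from $U_r'=-U_r-P_r$ and Lemma 3.1. A union bound over unit intervals shows that the condition on $U$ also fails with probability $O(\delta^N)$.

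With (3.2) and $K$ large, we obtain $y(\tau)\le2\delta^N$ outside an event of probability $O(\delta^N)$. The Cauchy–Schwarz inequality then gives
$$\mathbb E[y(\tau)^2\mathbf 1_\Omega]\le Cp^2\delta^{N/2}.$$
Since $N$ is arbitrary, Markov's inequality completes the proof. ∎

### 3.3 Proof of Theorem 2.1

Let $m$ and $\Sigma$ be the posterior mean and covariance of $u$, so that $Q=m^\top\Sigma^{-1}m$. At time $0$ define
$$m_r=\mathbb E[U_r\mid\xi],\qquad \Sigma_r=\sum_{a+b=r}\operatorname{Cov}(U_a,U_b\mid\xi).$$
By Wick's formula these are forms of order $r$ with leaves $\xi$. We have $m_0=\xi$ and $\Sigma_0=I$. Proposition 3.2 and Lemma 3.1 show that $m-\sum_{r\le K}m_r$ and $\Sigma-\sum_{r\le K}\Sigma_r$ are negligible.

By Lemma 3.1, outside an event of probability $O(\delta^N)$,
$$\|m_r\|\le\sqrt p\,\delta^{(r-1)/2},\qquad\|\Sigma_r\|_{\rm op}\le\delta^{r/2},\qquad 0\le r\le K .$$
This gives the bound on $\Sigma-I=D_0\mathfrak S^2D_0-I$. It also shows that
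$$\epsilon\mapsto\Big(\sum_{r\le K}\epsilon^rm_r\Big)^{\!\top}\Big(\sum_{r\le K}\epsilon^r\Sigma_r\Big)^{-1}\Big(\sum_{r\le K}\epsilon^rm_r\Big)$$
is holomorphic and bounded by $Cp/\delta$ for $|\epsilon|\le\delta^{-1/2}/4$.

Denote its Taylor coefficients by $Q_r$. For $r\le K$ they are scalar forms of order $r$ which do not depend on $K$, and $Q_0=\|\xi\|^2$. By Cauchy's estimates, $Q-\sum_{r\le K}Q_r$ is negligible.

Lemma 3.1 gives $\operatorname{Var}\big(\sum_{r=1}^KQ_r\big)\le Cp\delta^2$. The expectation of this sum is a combination of leafless diagrams of positive order. Let $q_\ell(\theta^*)$ collect those of rank $\ell$, that is, of order $2\ell-2$. This does not depend on $K$ once $K\ge2\ell-2$. The ranks above $M$ contribute at most $Cp\delta^{2M}$. Chebyshev's inequality proves (2.2).

For the last assertion, use the coupling of Proposition 3.2 and expand in the same way. Up to an error whose conditional first moment is negligible,
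$$(u-m)^\top\Sigma^{-1}(u-m)-\|g(0)\|^2$$
is a sum of scalar forms of orders $1,\dots,K$. Each has conditional mean zero given $\xi$, because $\operatorname{tr}(\Sigma^{-1}\Sigma)=p$ holds order by order. So the sum has second moment at most $Cp\delta^2$, and Markov's inequality applies. ∎

### 3.4 Proof of Theorem 2.2

In this section $p$ is fixed and $s$ stands for the value of $\xi$. All identities are between formal power series in $\epsilon$ whose coefficients are polynomials in $s$. Additive constants in log-densities are dropped. We write $\gamma$ for a standard normal vector, $\varphi$ for its density, and $\Delta_0$ for the Euclidean Laplacian.

**Posterior moments.** Put
$$F(s)=\tfrac12\|s\|^2+\log\mathbb E\exp\{-V^\epsilon(s+\gamma)\}.$$
We claim that
$$\sum_r\epsilon^rm_r=\nabla F,\qquad\sum_r\epsilon^r\Sigma_r=\nabla^2F .\tag{3.3}$$
Consider two linear functionals of a polynomial $f$:
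$$\mathbb E\Big[f\Big(\sum_r\epsilon^rU_r\Big)\,\Big|\,\xi=s\Big]\qquad\text{and}\qquad\frac{\mathbb E\,(fe^{-V^\epsilon})(s+\gamma)}{\mathbb E\,e^{-V^\epsilon(s+\gamma)}} .$$
Both equal one at $f=1$. Both vanish on $\Delta_0f+(s-u-\nabla V^\epsilon)^\top\nabla f$: the first by Itô's formula and stationarity, the second by integration by parts.

The Hermite expansion writes every polynomial as a constant plus $\Delta_0f+(s-u)^\top\nabla f$ for some $f$. Since $V^\epsilon=O(\epsilon)$, the two properties determine the functional order by order. So the functionals agree, and (3.3) follows.

**An identity for the shift.** Let $\mathcal V=\Psi^\epsilon-\|\cdot\|^2/2$. The Edgeworth series of $\xi$ is
$$\phi(s)=e^{\mathcal V(-\nabla)}\varphi(s)=\varphi(s)\,\mathbb E\exp\{\mathcal V(s+i\gamma)\}.$$
The second equality uses $(-\nabla)^{a}\varphi(s)=\varphi(s)\,\mathbb E(s+i\gamma)^{a}$ for multi-indices $a$. For a polynomial $f$, the integral $\int f\phi$ is $\mathbb Ef(\xi)$ expressed through cumulants, with $T_k$ replaced by $\epsilon^{k-2}T_k$.

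Define
$$v=(\nabla^2F)^{-1}\nabla F,\qquad\varrho=\log\phi+F-\log\det\nabla^2F .$$
Formally, $e^\varrho$ is the prior predictive density of the posterior mean. By (3.3) and the definition of $q_\ell$,
$$\int v^\top\nabla F\,\phi=p+\sum_{\ell\ge2}\epsilon^{2\ell-2}q_\ell(\theta^*).$$
Symmetry of $\nabla^3F$ gives $\operatorname{div}v=p-v^\top\nabla\log\det\nabla^2F$. Therefore
$$\operatorname{div}(v\phi)=(p-v^\top\nabla F+v^\top\nabla\varrho)\,\phi .$$
The left side integrates to zero, so
$$\sum_{\ell\ge2}\epsilon^{2\ell-2}q_\ell(\theta^*)=\int v^\top\nabla\varrho\;\phi .\tag{3.4}$$

**The structure of $\varrho$.** Let $\tilde u$ solve $\nabla\Psi^\epsilon(\tilde u)=s$, and put $H=\nabla^2\Psi^\epsilon(\tilde u)$. Elements of $\mathcal G_\ell$ are now computed from $\Psi^\epsilon$ and evaluated at $\tilde u$.

We use Laplace's method in graph form (Bessis et al., 1980). Beyond the leading and determinant terms, the logarithm of a Laplace integral expands as a sum over connected graphs. Their vertices carry derivatives of the exponent at the maximizer, and their edges carry the inverse of the negative Hessian. With an auxiliary parameter $h>0$, this gives
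$$\tfrac12\|s\|^2+h\log\mathbb E\exp\Big\{-\frac1h\Big(\mathcal V-\sum_\ell h^\ell\lambda_\ell^\epsilon\Big)(s+\sqrt h\,\gamma)\Big\}=\sum_{\ell\ge0}h^\ell F_\ell .\tag{3.5}$$
Indeed, both sides expand, as $\epsilon\to0$, the quantity
$$h\log\int\exp\Big\{\frac1h\Big(s^\top u-\Psi^\epsilon+\sum_\ell h^\ell\lambda^\epsilon_\ell\Big)\Big\}\,du$$
with the integral taken over $\|\epsilon u\|_*\le c$. The terms are
$$F_0=s^\top\tilde u-\Psi^\epsilon(\tilde u),\qquad F_1=\lambda_1-\tfrac12\log\det H,\qquad F_\ell=\lambda_\ell+\Gamma_\ell\quad(\ell\ge2),$$
where $\Gamma_\ell\in\mathcal G_\ell$ depends only on $\lambda_1,\dots,\lambda_{\ell-1}$. Here and below $\lambda_\ell=0$ for $\ell>J$.

At each order in $\epsilon$, both sides of (3.5) are polynomials in $h$, so (3.5) holds for $h=-1$ as well. Let $F^0_\ell$ denote the terms for $\lambda=0$. Taking $h=1$, and then $h=-1$ with $\lambda=0$, we get
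$$F=\sum_\ell F_\ell,\qquad\log\phi=-\sum_\ell(-1)^\ell F_\ell^0 .$$
Since $\nabla^2F_0=H^{-1}$,
$$\log\det\nabla^2F=-\log\det H+\operatorname{tr}\log\Big(I+\sum_{\ell\ge1}H\nabla^2F_\ell\Big).$$
We have $\nabla_s=H^{-1}\nabla_{\tilde u}$. Hence the trace of a product of matrices $H\nabla^2F_{\ell_a}$ belongs to $\mathcal G_\ell$ with $\ell=1+\sum_a\ell_a$.

In $\varrho$, the terms $F_0$ cancel, and so do the terms $\log\det H$. What remains is
$$\varrho=\sum_{\ell\ge1}\varrho_\ell,\qquad\varrho_1=\lambda_1,\qquad\varrho_\ell=\lambda_\ell+\Lambda_\ell(\lambda_1,\dots,\lambda_{\ell-1})\in\mathcal G_\ell .\tag{3.6}$$
Define
$$\lambda_1^\circ=0,\qquad\lambda^\circ_\ell=-\Lambda_\ell(\lambda_1^\circ,\dots,\lambda_{\ell-1}^\circ).$$
The coefficients in this recursion are combinatorial and involve neither $p$ nor the model.

If $\lambda_1=0$, then $\Gamma_2=F_2^0$, so $\Lambda_2=-\operatorname{tr}(H\nabla^2F_1)=-\operatorname{div}_{\tilde u}\nabla_sF_1$. The vector $\nabla_sF_1=-\frac12H^{-1}\nabla_{\tilde u}\log\det H$ has entries $\frac12\sum_j\partial_j(H^{-1})_{ij}$. Thus $\Lambda_2=S/2$.

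**The first surviving term.** Suppose that $\varrho_1=\dots=\varrho_{\ell-1}=0$. Let $a$ and $\mathsf H$ be the gradient and Hessian of $\varrho_\ell$ at $u=0$, for $\epsilon=1$. From $\tilde u=s-\frac\epsilon2T_3[s,s]+O(\epsilon^2)$ we find
$$\nabla\varrho=\epsilon^{2\ell-1}a+\epsilon^{2\ell}(\mathsf Hs-T_3[a,s])+O(\epsilon^{2\ell+1}).$$
The first-order term of $F$ is $-\frac16T_3[s,s,s]-\frac12T_3[I,s]+s^\top\nabla\lambda_1(0)$. Hence
$$v=s+\epsilon\big(\tfrac12T_3[s,s]-\tfrac12T_3[I]+\nabla\lambda_1(0)\big)+O(\epsilon^2).$$
Insert both expansions in (3.4), and use $\int s\,\phi=0$ and $\int ss^\top\phi=I$. This gives $q_k=0$ for $k\le\ell$, and at $\theta^*$
$$q_{\ell+1}=\operatorname{tr}\mathsf H-a^\top T_3[I]+a^\top\nabla\lambda_1(0)=\Delta\varrho_\ell+a^\top\nabla\lambda_1(0).$$
The case $\ell=1$ is the formula for $q_2$. For $\pi_J$ we have $\varrho_1=\dots=\varrho_J=0$ and $\varrho_{J+1}=-\lambda^\circ_{J+1}$, so the case $\ell=J+1$ gives the remaining claims. ∎

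### 3.5 Proof of Corollary 2.3 and Proposition 2.6

By Lemma 3.1, the cumulants of $\|\xi\|^2$ differ from those of $\chi^2_p$ by $O(p\delta^2)$. Hence $(\|\xi\|^2-p)/\sqrt{2p}$ is asymptotically standard normal. The corollary follows from Theorem 2.2 and (2.2) with $M=J+2$.

The two statistics in Proposition 2.6 are $2\{\xi^\top\tilde u-\Psi(\tilde u)\}$, where $\tilde u$ is the mode, and $m^\top\nabla^2\Psi(m)m$. By Proposition 3.2 and Taylor's formula under (S), each equals $\|\xi\|^2$ plus scalar forms of orders $1,\dots,K$ plus a negligible error. So the argument of Section 3.3 applies.

If $T_3=0$, the forms of order one vanish. Up to terms of order three,
$$\tilde u=\xi-\tfrac16T_4[\xi,\xi,\xi],\qquad m=\tilde u-\tfrac12T_4[I,\xi].$$
The forms of order two in the two statistics are therefore
$$-\tfrac1{12}T_4[\xi,\xi,\xi,\xi]\qquad\text{and}\qquad\tfrac16T_4[\xi,\xi,\xi,\xi]-T_4[I,\xi,\xi].$$
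Finally, $\mathbb E\,T_4[\xi,\xi,\xi,\xi]=3T_4[I,I]+O(p\delta^4)$. ∎

### 3.6 Proof of Theorem 2.4

(a) We have $\Psi(u)=n\Psi_1(u/\sqrt n)$, where $\Psi_1$ is the cumulant function of $\xi_1$. By (E), there is $c_1=c_1(b)\le1/b$ such that $|\mathbb Ee^{z^\top\xi_1}-1|\le1/2$ for complex $z$ with $\|z\|\le2c_1$. Cauchy's estimates give $\|\nabla^k\Psi_1(z)\|_{\rm op}\le C_k$ for $\|z\|\le c_1$. So (S) holds with $\|u\|_*=\|u\|/(c_1\sqrt n)$.

For this norm, $\|T_{k+1}[t_1,\dots,t_k]\|_*\le C\prod_i\|t_i\|_*$. Induction gives (T) with $\delta=\sqrt{p/n}$.

At every $\theta\in\Theta$, the standardized cumulant of order $k$ has operator norm at most $Cn^{1-k/2}$. The standardized Hessian of $\lambda_\ell$ consists of diagrams of rank $\ell$ and order $2\ell$. Cutting $\ell$ edges, as in Section 3.2, bounds its operator norm by $Cp^\ell n^{-\ell}$. This gives (Π). All constants depend only on $b$, $\eta$ and the prior, so Corollary 2.3 applies uniformly.

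(b) We first find the part of $\lambda^\circ_\ell$ which is linear in the tensors $T_k$. To first order in $\mathcal V$ and $\lambda$,
$$F=\tfrac12\|s\|^2+e^{\Delta_0/2}(\lambda-\mathcal V),\qquad\log\phi=-\tfrac12\|s\|^2+e^{-\Delta_0/2}\mathcal V .$$
Consequently,
$$\varrho=(1-\Delta_0)e^{\Delta_0/2}(\lambda-\mathcal V)+e^{-\Delta_0/2}\mathcal V .$$
The formal sum $\lambda=\sum_\ell\lambda^\circ_\ell$ makes $\varrho$ constant. Its linear part is thus
$$\Big(1-\frac{e^{-\Delta_0}}{1-\Delta_0}\Big)\mathcal V=-\sum_{\ell\ge1}d_\ell\,\Delta_0^\ell\mathcal V,\qquad d_\ell=\sum_{k=0}^\ell\frac{(-1)^k}{k!}.$$
Here $d_1=0$, and $d_\ell\ge1/3$ for $\ell\ge2$. By Theorem 2.2, under $\pi_J$,
$$q_{J+2}(\theta^*)=d_{J+1}\,T_{2J+4}[I,\dots,I]+\text{terms involving only }T_3,\dots,T_{2J+3}.\tag{3.7}$$

Now let $\omega\in[1/2,3/2]$ be a random variable with mean one and cumulants $\kappa_k$, independent of $\gamma$. Take the natural exponential family generated by the law of $\sqrt\omega\,\gamma$, with $\Theta=\{\|\theta\|<2\}$ and $\theta^*=0$. Under $\theta$, an observation has the form $\omega\theta+\sqrt\omega\,\gamma$, with a tilted law of $\omega$ on the same interval. It is uniformly sub-Gaussian and has covariance at least $I/2$, so (E) holds.

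The odd tensors vanish, and $T_{2k}$ is $n^{1-k}\kappa_k$ times the sum of the products of Kronecker symbols over all pairings of its indices. In particular,
$$T_{2k}[I,\dots,I]=n^{1-k}\kappa_k\,p(p+2)\cdots(p+2k-2).$$
So $n^{J+1}q_{J+2}(0)$ is a polynomial in $p$. Its degree is at most $J+2$, by the bound in Theorem 2.1. By (3.7), the coefficient of $p^{J+2}$ is
$$\beta_J=d_{J+1}\kappa_{J+2}+\text{a polynomial in }\kappa_2,\dots,\kappa_{J+1}.$$

Compare the uniform density on $[1/2,3/2]$ with its perturbation by a small multiple of the Legendre polynomial of degree $J+2$ on that interval. The two laws share their first $J+1$ cumulants and differ in the next one. At least one of them therefore has $\beta_J\ne0$.

For this law, $q_{J+2}(0)\sim\beta_Jp^{J+2}/n^{J+1}$. The remainder in (2.2) with $M=J+2$ is $o_P(\sqrt p+|q_{J+2}(0)|)$. The limit follows from the asymptotic normality of $\|\xi\|^2$. ∎

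## Appendix. Trees under a random design

Here we prove Theorem 2.5. The leave-one-out device is standard in high-dimensional regression; see El Karoui et al. (2013). For nonnegative quantities, write $a\prec a'$ if $\mathbb P(a>n^{\epsilon'}a')=O(n^{-N})$ for all $\epsilon',N>0$, uniformly in the indices involved. Let $X$ be the design matrix, $w_i=\psi''(x_i^\top\theta^*)$ and $\delta_0=\sqrt{p/n}$.

The vectors $\sqrt{w_i}\,x_i$ are uniformly sub-Gaussian. Their second moment matrix is bounded below, because $x_i^\top\theta^*$ is uniformly sub-Gaussian. For such vectors, the sample second moment matrix is within $C\delta_0+t$ of its mean with probability at least $1-2e^{-cnt^2}$, for $0<t<1$ (Vershynin, 2012, Theorem 5.39 and Remark 5.40). Also $\|x_i\|\prec\sqrt p$. Hence there is a design event $\mathcal D$ of probability $1-O(n^{-N})$ on which
$$\|X\|_{\rm op}\le C\sqrt n,\qquad\max_i\|x_i\|^2\le n^{1-\eta/2},\qquad D_0^2-w_ix_ix_i^\top\ge cnI\quad\text{for all }i .$$

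Take $\|u\|_*=\max_i|x_i^\top D_0^{-1}u|$. On $\mathcal D$ this norm is at most $\|u\|$ for large $n$. Condition (S) follows from the Cauchy–Schwarz inequality and the bound $|\psi^{(k)}(z+y)|\le C_k\psi''(z)$, valid for $|y|\le1$ and $k\ge2$.

For a tree $t$, put $v=D_0^{-1}t$. Then $v=D_0^{-2}\sum_ix_if_i$, with the following coefficients.

- For $t=\xi$, take $f_i=Y_i-\psi'(x_i^\top\theta^*)$.
- For a Gaussian leaf, take $f_i=\sqrt{w_i}\,\zeta_i$ with independent standard normal $\zeta_i$.
- For $t=T_{k+1}[t_1,\dots,t_k]$, take $f_i=\psi^{(k+1)}(x_i^\top\theta^*)\prod_ax_i^\top v_a$, where $v_a=D_0^{-1}t_a$.

Let $v^{(i)}$ and $f^{(i)}$ result from the same recursion with observation $i$ removed everywhere. Then $v^{(i)}$ is independent of $x_i$, and
$$D_0^2(v-v^{(i)})=x_i\big(f_i-w_ix_i^\top v^{(i)}\big)+\sum_{l\ne i}x_l\big(f_l-f_l^{(i)}\big).\tag{A.1}$$
We show by induction that a tree of size $j$ satisfies
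$$\|v^{(i)}\|\prec\delta_0^j,\qquad\|v-v^{(i)}\|\prec\delta_0^j/\sqrt n,\qquad|x_i^\top v|\prec\delta_0^j .\tag{A.2}$$
By independence, the first bound implies $|x_i^\top v^{(i)}|\prec\delta_0^j$. So the third bound follows from the first two.

For a leaf, the $f_l$ are independent, centered and sub-Gaussian given the design. This gives $\|v^{(i)}\|\prec\|X\|_F/n\prec\delta_0$. The last sum in (A.1) vanishes, and so $\|v-v^{(i)}\|\prec\sqrt p/n=\delta_0/\sqrt n$.

For a larger tree, let $j_a$ be the sizes of its subtrees. By induction, $\|X(v_a-v_a^{(i)})\|\prec\delta_0^{j_a}$, and all entries of $Xv_a$ and $Xv_a^{(i)}$ are $\prec\delta_0^{j_a}$. Telescoping the product gives
$$|f_l|+|f_l^{(i)}|\prec\delta_0^j,\qquad\Big(\sum_{l\ne i}|f_l-f_l^{(i)}|^2\Big)^{1/2}\prec\delta_0^j .$$
Hence $\|v^{(i)}\|\prec n^{-1}\|X\|_{\rm op}\sqrt n\,\delta_0^j\prec\delta_0^j$. By (A.1), $\|v-v^{(i)}\|\prec n^{-1}(\sqrt p+\sqrt n)\,\delta_0^j$. This proves (A.2).

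On $\mathcal D$, every moment of $\|t\|_*$ is bounded by a power of $n$. Together with (A.2), this yields
$$\mathbb E[\|t\|_*^k\mathbf 1_{\mathcal D}]\le C_{t,k}\,(n^{\epsilon_0/2}\delta_0^j)^k .$$
By Markov's inequality, the design lies in $\mathcal D$ and has $\mathbb E[\|t\|_*^k\mid X]>C'_{t,k}\delta^{jk}$ with probability at most $(C_{t,k}/C'_{t,k})\,n^{-\epsilon_0/2}$. Up to renaming the Gaussian leaves, there are finitely many trees of each size. Choose the constants $C'_{t,k}$ so that the ratios sum to at most one. This gives (T), since $\delta\le n^{-\eta/4}$.

Finally, $\sqrt p\,\delta^4\to0$ if $p\le n^{4/5-\eta}$, and $\sqrt p\,\delta^6\to0$ if $p\le n^{6/7-\eta}$. Corollary 2.3 completes the proof. ∎

## References

Abreu, M. (1998). Kähler geometry of toric varieties and extremal metrics. *Internat. J. Math.* 9, 641–651.

Bach, F. (2010). Self-concordant analysis for logistic regression. *Electron. J. Stat.* 4, 384–414.

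Bessis, D., Itzykson, C. and Zuber, J.-B. (1980). Quantum field theory techniques in graphical enumeration. *Adv. Appl. Math.* 1, 109–157.

Chardon, H., Pathak, R. and Zhivotovskiy, N. (2026). Beyond modern asymptotics for log-likelihood ratios in logistic regression. arXiv:2608.02507.

Datta, G. S. and Mukerjee, R. (2004). *Probability Matching Priors: Higher Order Asymptotics.* Springer.

Donaldson, S. K. (2001). Scalar curvature and projective embeddings, I. *J. Differential Geom.* 59, 479–522.

El Karoui, N., Bean, D., Bickel, P. J., Lim, C. and Yu, B. (2013). On robust regression with high-dimensional predictors. *Proc. Natl. Acad. Sci. USA* 110, 14557–14562.

Ghosh, J. K. and Mukerjee, R. (1995). On perturbed ellipsoidal and highest posterior density regions with approximate frequentist validity. *J. Roy. Statist. Soc. B* 57, 761–769.

He, Y., Meng, B., Zeng, Z. and Xu, G. (2021). On the phase transition of Wilks' phenomenon. *Biometrika* 108. arXiv:2008.05974.

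Katsevich, Anya (2023). Improved dimension dependence in the Bernstein–von Mises theorem via a new Laplace approximation bound. arXiv:2308.06899.

Katsevich, Alexander and Katsevich, Anya (2026). High-dimensional Laplace asymptotics up to the concentration threshold. arXiv:2602.23151.

Leonov, V. P. and Shiryaev, A. N. (1959). On a method of calculation of semi-invariants. *Theory Probab. Appl.* 4, 319–329.

Molitor, M. (2021). Kähler toric manifolds from dually flat spaces. arXiv:2109.04839.

Naumov, A., Samsonov, S., Spokoiny, V. and Ulyanov, V. (2026). Effective-dimension bounds in the central limit theorem for Euclidean balls. arXiv:2610.12722.

Parisi, G. and Wu, Y.-S. (1981). Perturbation theory without gauge fixing. *Sci. Sinica* 24, 483–496.

Portnoy, S. (1988). Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. *Ann. Statist.* 16, 356–366.

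Rao, C. R. and Mukerjee, R. (1995). On posterior credible sets based on the score statistic. *Statist. Sinica* 5, 781–791.

Shun, Z. and McCullagh, P. (1995). Laplace approximation of high dimensional integrals. *J. Roy. Statist. Soc. B* 57, 749–760.

Spokoiny, V. (2013). Bernstein–von Mises Theorem for growing parameter dimension. arXiv:1302.3430.

Spokoiny, V. and Panov, M. (2019). Accuracy of Gaussian approximation in nonparametric Bernstein–von Mises Theorem. arXiv:1910.06028.

Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, Cambridge University Press, 210–268.

Welch, B. L. and Peers, H. W. (1963). On formulae for confidence points based on integrals of weighted likelihoods. *J. Roy. Statist. Soc. B* 25, 318–329.
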